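\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wt}{\operatorname{wt}}
\renewcommand{\vec}[1]{\underline{#1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\begin{document}
\title{Computing the DFT of signals with spectral frequency support using few multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a signal of length $N$, a power of $2$, has a known spectral frequency support of size $k$. A generalized radix-2 algorithm finds its DFT from $k$ samples with about $\frac12k\log k$ multiplications. Many sampling sets are available, and we ask whether the choice affects the cost. We consider exact linear algorithms with precomputed constants, and count multiplications by non-rational constants. At the price of extra additions, suitable samples reduce this count to $O(k\min\{\log^{2/3}k,\log^{2/5}N\})$ for every spectral support, and to $O(k\log\log k)$ when the gaps between its pivot digits are bounded. A variant built on the recent $O(n\sqrt{\log n})$ DFT uses $k\log k+O(k\log^{3/4}N)$ operations in all. In contrast, if the gaps exceed a fixed polynomial in $k$, and the support and its orthogonal sampling set are random, then with high probability the minimum is exactly $k+\frac12k\log k$ multiplications, and $\Theta(k\log k)$ additions are needed.
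\end{abstract}

\section{Introduction}\label{section:intro}
The Discrete Fourier Transform (DFT) of a signal $\vec f\in\C^N$ is $\F\vec f$, where
\[
\F=(\omega^{jn})_{j,n=0}^{N-1},\qquad \omega=e^{-2\pi i/N}.
\]
Throughout, $N=2^M$ and logarithms are to base $2$. The radix-2 FFT spends about $\frac12N\log N$ multiplications on its twiddle factors. Most of these can be avoided: if multiplications by rational numbers are not counted, $O(N)$ are enough \cite{winograd,heideman}.

Now suppose $\F\vec f$ is known to vanish outside a set $\JJ$ of size $k$. We write $\F(\JJ,\II)$ for the submatrix with rows $\JJ$ and columns $\II$.

\begin{defn}
A set $\II\subseteq\Z_N$ of size $k$ is an \emph{orthogonal sampling set} for $\JJ$ if $\F(\JJ,\II)/\sqrt k$ is unitary. The set $\JJ$ is \emph{spectral} if it has an orthogonal sampling set.
\end{defn}

Reddy, Prabhu Tej, Siripuram and Osgood \cite{source} extended the radix-2 FFT to spectral supports. Their algorithm uses one particular orthogonal sampling set, which we call \emph{standard}, and consists of $\frac12k\log k$ butterflies, each with one multiplication and two additions. They point out that a spectral set may have many other orthogonal sampling sets. All of these have the same size and the same conditioning, so there seems to be little reason to prefer one. This suggests the following question.

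\begin{problem}
Does the cost of the DFT depend on which orthogonal sampling set is used? With a good choice, can almost all the twiddle multiplications be avoided?
\end{problem}

We answer both parts in the affirmative. By an \emph{algorithm} we mean a sequence of additions, subtractions and multiplications by complex constants, in exact arithmetic. The sequence may depend on $\JJ$, and we do not charge for preparing it or for moving data. Subtractions count as additions. A multiplication is \emph{nontrivial} if its constant is not rational, and \emph{operations} refers to all steps, trivial or not.

Theorem \ref{thm:upper} shows that every spectral support can be handled with $O(k\log^{2/3}k)$ nontrivial multiplications, however large $N$ is. When the pivot digits of $\JJ$ (Section \ref{section:prelim}) have bounded gaps, a new sampling set brings this down to $O(k\log\log k)$. The idea is to place the samples so that the small transforms occurring in the algorithm form complete sets of Galois conjugates. After a change of basis, such a set can be applied with additions alone. For $N\le k^{O(1)}$ the same idea lowers the total number of operations from $\frac32k\log k$ to $(1+o(1))k\log k$ (Theorem \ref{thm:total}).

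In the other direction, Theorem \ref{thm:lower} shows that when the pivots are very far apart, almost every unitary submatrix $\F(\JJ,\II)$ needs all the multiplications of the radix-2 algorithm. So for the same support, two orthogonal sampling sets can differ in multiplicative cost by a factor $\Omega(\log^{1/3}k)$.

Section \ref{section:related} discusses earlier work, and Section \ref{section:prelim} sets up notation for the digits of $\JJ$ and $\II$. We state the results and describe the new sampling sets in Section \ref{section:main}. The proofs are in Section \ref{section:proofs}.

\section{Motivations and connections to earlier work}\label{section:related}
The algorithm of \cite{source} is extended to further families of supports in \cite{followup}, with $O(k\log k)$ as the target. For the ordinary DFT this target has since moved. After the first power saving \cite{openai}, Alman showed that the DFT of length $n$ takes $O(n\sqrt{\log n})$ operations, matching a lower bound of OpenAI; see \cite[Theorem 14.2 and Section 14.3]{ye}. These algorithms apply to character tables and Kronecker products. In general $\F(\JJ,\II)$ is neither, because its twiddle factors depend on arbitrary digits of $\JJ$. Theorem \ref{thm:lower} shows that the speedup does not extend to all unitary submatrices of $\F$. We know of no earlier exact algorithm with $o(k\log k)$ nontrivial multiplications for all spectral supports, even with bounded gaps.

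Our upper bounds combine two methods. The first replaces a root of unity by the variable of a polynomial ring, as in Sch\"onhage--Strassen multiplication \cite{ss} and in polynomial transforms \cite{nussbaumer}. Polynomial transforms compute DFTs because a Galois conjugate of a DFT matrix is the same matrix with its rows permuted. This fails for Fourier submatrices, and our contribution is to supply the missing conjugates through the choice of samples.

The second method applies one small matrix to many vectors. Bounds on the exponents of rectangular matrix multiplication \cite{lotti,uznanski} do not suffice here, since they hide factors that may exceed the logarithm we want to save. We use the isolated moves and weight ordering of Alman's triangular batches, as presented in \cite[Section 15.2]{ye}, followed by a product construction in the spirit of \cite{cw}. The point we need is that, for a matrix of order $2^m$, the result is exact and requires only $2^{O(m^3)}$ vectors.

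The lower bound uses the dimension argument of Shoup and Smolensky \cite{shoup}. The butterfly matrices with free twiddle factors that lie behind it are known as Di\c{t}\u{a}'s families of complex Hadamard matrices \cite{dita}.

\section{Preliminary observations}\label{section:prelim}
If $\II$ is an orthogonal sampling set for $\JJ$, then
\begin{equation}\label{eq:recover}
(\F\vec f)_\JJ=\frac Nk\,\F(\JJ,\II)\,\vec f_\II .
\end{equation}
The samples $\vec f_\II$ range over all of $\C^k$, so any algorithm that reads only these samples computes this matrix. We ignore the rational factor $N/k$, which costs at most $k$ trivial multiplications.

Call $a$ a \emph{pivot} of a set if two of its elements differ by an odd multiple of $2^a$. (In \cite{source} the pivot is recorded as $2^a$.) A set with $r$ pivots is \emph{conforming} if it has $2^r$ elements. We use the following characterization; see also \cite{fan}.

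\begin{lemma}[{\cite[Lemma 1]{source}}]\label{lem:structure}
$\II$ is an orthogonal sampling set for $\JJ$ iff $\JJ$ is conforming, with pivots $a_1<\dots<a_r$ say, and $\II$ is conforming with pivots $b_t=M-1-a_t$.
\end{lemma}

Thus $k=2^r$. Put $a_0=0$, $a_{r+1}=M-1$ and $b_{r+1}=0$, and define the \emph{gaps}
\[
g_t=a_{t+1}-a_t,\qquad 0\le t\le r .
\]
For $x,y\in\{0,1\}^r$, let $j(x)$ be the element of $\JJ$ with binary digit $x_t$ in position $a_t$ for each $t$. Likewise, let $n(y)$ be the element of $\II$ with digit $y_t$ in position $b_t$. We write $x_{\le s}$ for $(x_1,\dots,x_s)$, and so on. The lowest digit in which two elements differ is a pivot digit. So, cutting the binary expansions just below each pivot,
\begin{equation}\label{eq:digits}
j(x)=\sum_{s=0}^{r}2^{a_s}u_s(x_{\le s}),\quad
n(y)=\sum_{t=1}^{r+1}2^{b_t}v_t(y_{\ge t}).
\end{equation}
Here $u_s$ and $v_{s+1}$ are strings of at least $g_s$ digits. For $1\le s\le r$, the lowest digits of $u_s$ and $v_s$ are $x_s$ and $y_s$. All other digits are free: their choices correspond bijectively to the conforming sets with these pivots.

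Multiplying out, $j(x)n(y)/N=\sum_{s,t}2^{a_s-a_t-1}u_sv_t$. The terms with $s>t$ are integers, and the terms with $s=t$ equal $x_sy_s/2$ modulo $1$. Hence, for some roots of unity $\phi_s$,
\begin{equation}\label{eq:butterfly}
\omega^{j(x)n(y)}=\prod_{s=1}^r(-1)^{x_sy_s}\prod_{s=0}^r\phi_s(x_{\le s},y_{>s}).
\end{equation}
Summing over $y_1,y_2,\dots$ in turn gives $r$ layers of butterflies, separated by diagonal matrices. Since $\phi p\pm\phi'p'=\phi\,(p\pm(\phi'/\phi)p')$, each butterfly needs one multiplication, and the factor $\phi$ can be merged into the next diagonal. The last diagonal costs $k$ more. So every orthogonal sampling set can be used with $k\log k$ additions and
\begin{equation}\label{eq:d}
d=k+\tfrac12k\log k
\end{equation}
multiplications.

The standard sampling set is $n(y)=\sum_ty_t2^{b_t}$. Note that $\omega^{2^{b_t}j(x)}$ depends only on $j(x)$ modulo $2^{a_t+1}$, and so only on $x_{\le t}$. For the standard set, the entries therefore have the form
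\begin{equation}\label{eq:tree}
U_{xy}=\prod_{t=1}^r\psi_t(x_{\le t},y_t).
\end{equation}
We call any matrix of this form a \emph{tree matrix of height $r$}.

\section{Main results}\label{section:main}
\begin{theorem}\label{thm:upper}
Let $N$ be a power of $2$, and let $\JJ\subseteq\Z_N$ be spectral of size $k=2^r\ge4$. For each integer $1\le R\le r$ there is an orthogonal sampling set from which the DFT can be computed with
\begin{equation}\label{eq:main}
O\Big(kR^{2/3}+k\sum_{t=1}^{r-R}\frac{g_t}{r-t}\Big)
\end{equation}
nontrivial multiplications. In particular, each of the following is achievable:
\begin{enumerate}
\item[(a)] $O(\Delta k\log\log k)$ nontrivial multiplications and $O(\Delta k\log k\log\log k)$ operations, if $g_1,\dots,g_{r-1}\le\Delta$;
\item[(b)] $O(k\log^{2/5}N)$ nontrivial multiplications and $O(k\log N\log\log k)$ operations;
\item[(c)] $O(k\log^{2/3}k)$ nontrivial multiplications and $O(k\log^{5/3}k)$ operations, from the standard samples.
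\end{enumerate}
All implied constants are absolute.
\end{theorem}

For example, (a) applies with $\Delta=2$ to the Cantor set of integers below $N=k^2$ whose base-4 digits are $0$ or $1$, and to every other spectral set with the same pivots.

The next result uses the fact that the DFT of length $n\ge2$ takes $O(n\sqrt{\log n})$ operations \cite[Theorem 14.2]{ye}. The other two theorems do not depend on that fact.

\begin{theorem}\label{thm:total}
Let $N$ be a power of $2$. Every spectral $\JJ\subseteq\Z_N$ of size $k\ge2$ has an orthogonal sampling set from which the DFT can be computed with $k\log k$ additions and $O(k\log^{3/4}N)$ further operations.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k=2^r\ge2$, and let $d$ be as in \eqref{eq:d}. Fix $N=2^M$ and pivots whose gaps $g_0,\dots,g_r$ are all at least $g\ge32d^2\log d$. Choose $\JJ$ uniformly among the spectral sets with these pivots, and $\II$ uniformly among its orthogonal sampling sets. With probability at least $1-2^{-g/16}$, every algorithm that computes the DFT from $\vec f_\II$ uses at least $k+\frac12k\log k$ nontrivial multiplications and at least $\frac12k\log k$ additions.
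\end{theorem}

By Section \ref{section:prelim}, the first bound is attained exactly, and the second within a factor of $2$. Pivots with such gaps exist for $\log N=O(k^2\log^4k)$.

We note the limits of these results. Theorem \ref{thm:lower} concerns prescribed samples and very large $N$. For the best sampling set we prove no superlinear lower bound, and we do not know whether $o(k\log k)$ additions always suffice. We also make no claim about rounding errors or practical running time.

We now describe the sampling sets behind the upper bounds. Partition $\{1,\dots,r\}$ into intervals, which we call \emph{blocks}. The \emph{span} of a block $B=\{s,\dots,t\}$ is $\kappa=a_t-a_s$, and $B$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
a_t-a_s\le r-t .
\end{equation}
Let $c_B(y)\in[0,2^\kappa)$ be the integer formed by the last $\kappa$ bits of $y$. If $B$ is admissible, it depends only on $y_{>t}$. Given a partition into admissible blocks, we take $\II$ to consist of the indices
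\begin{equation}\label{eq:samples}
n(y)=\sum_B\big(2c_B(y)+1\big)\sum_{\tau\in B}y_\tau2^{b_\tau}\pmod N .
\end{equation}
(For these sets $y$ is just a label, and need not list the pivot digits of $n(y)$.) If all blocks are singletons we recover the standard set. Otherwise, each piece of the standard set is dilated by an odd number, and these numbers run through all odd residues modulo $2^{\kappa+1}$. Fig.~\ref{fig:example} gives an example.

\begin{figure}[htb]
\centering
\begin{tabular}{c|c|c|c}
$c_B$ & standard samples & dilation & new samples\\ \hline
0 & $0,4,16,20$ & 1 & $0,4,16,20$\\
1 & $1,5,17,21$ & 3 & $1,13,17,29$\\
2 & $2,6,18,22$ & 5 & $2,22,18,6$\\
3 & $3,7,19,23$ & 7 & $3,31,19,15$
\end{tabular}
\caption{The set \eqref{eq:samples} for $N=32$, pivots $0,2,3,4$, and blocks $B=\{1,2\}$, $\{3\}$, $\{4\}$. The new samples in row $c$ are $c+(2c+1)\{0,4,16,20\}$.}
\label{fig:example}
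\end{figure}

\section{Proofs}\label{section:proofs}
We treat the two methods separately, then combine them, and finally prove the lower bound.

\subsection{Sampling along Galois conjugates}
\begin{lemma}\label{lem:orthogonal}
The set \eqref{eq:samples} is an orthogonal sampling set for $\JJ$.
\end{lemma}
\begin{IEEEproof}
Let $y\ne y'$, let $\tau$ be the last position where they differ, and let $B$ be the block containing $\tau$. The blocks after $B$ contribute equally to $n(y)$ and $n(y')$. The blocks before $B$ contribute multiples of $2^{b_\tau+1}$, since $b_1>\dots>b_r$. Finally $c_B(y)=c_B(y')$, so $B$ contributes an odd multiple of $2^{b_\tau}$ to $n(y)-n(y')$. Thus the set has $2^r$ elements and pivots $b_1,\dots,b_r$, and Lemma \ref{lem:structure} applies.
\end{IEEEproof}

The next lemma is classical \cite{bluestein,winograd}. We include the argument in order to record the operation count.

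\begin{lemma}\label{lem:evaluate}
Let $E=2^\kappa$ and $\zeta=e^{-\pi i/E}$. Evaluating a polynomial of degree less than $E$ at the points $\zeta^{2c+1}$, $0\le c<E$, takes at most $5E$ nontrivial multiplications and $O(E(\kappa+1)\log(\kappa+2))$ operations. The same holds for interpolation.
\end{lemma}
\begin{IEEEproof}
Since $(2c+1)l=(c+l)^2-c^2-(l^2-l)$, the matrix $V=(\zeta^{(2c+1)l})_{c,l}$ is a Hankel matrix between two diagonal matrices. So is $V^{-1}=V^*/E$. The diagonals cost $2E$ multiplications. The Hankel product can be read off from the product of a variable polynomial of degree less than $E$ with a fixed polynomial of degree less than $2E$. To form this product, evaluate at the $3E$ rational points $1,2,4,\dots$, multiply by $3E$ constants, and interpolate. Evaluation and interpolation on a geometric progression reduce to $O(1)$ polynomial products over $\Q$ \cite{bostan}, and these take the stated number of rational operations \cite{ss,cantor}.
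\end{IEEEproof}

For the samples \eqref{eq:samples}, the entry $\omega^{j(x)n(y)}$ is the product over all blocks of
\begin{equation}\label{eq:factor}
\prod_{\tau\in B}\omega^{\lambda\,2^{b_\tau}j(x)\,y_\tau},\qquad\lambda=2c_B(y)+1 .
\end{equation}
For $B=\{s,\dots,t\}$, this factor depends only on $x_{\le t}$ and $y_{\ge s}$. We can therefore apply $\F(\JJ,\II)$ in rounds, one for each block, from left to right. The round for $B$ receives an array of $k$ numbers indexed by $(x_{<s},y_B,y_{>t})$. It multiplies by \eqref{eq:factor} and sums over $y_B$, producing an array indexed by $(x_{<s},x_B,y_{>t})$.

\begin{lemma}\label{lem:round}
The round for an admissible block $B$ of span $\kappa$ can be carried out with one diagonal matrix, $k|B|$ additions, and $k/E$ interpolations and $k/E$ evaluations as in Lemma \ref{lem:evaluate}. In particular, it needs at most $11k$ nontrivial multiplications.
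\end{lemma}
\begin{IEEEproof}
Write $j(x)=j'+2^{a_s}j''$ with $0\le j'<2^{a_s}$. The number $j'$ depends only on $x_{<s}$. Its contribution to \eqref{eq:factor} is thus a function of the input index, and we apply it as a diagonal matrix. The contribution of $j''$ is
\[
\prod_{\tau\in B}(\zeta^\lambda)^{e_\tau y_\tau},\qquad
e_\tau=2^{a_t-a_\tau}j''\bmod 2E .
\]
The exponent $e_\tau$ is determined by the digits of $j(x)$ in positions $a_s,\dots,a_\tau$. So it depends only on $x_{\le\tau}$, and flipping $x_\tau$ changes it by $E$ modulo $2E$.

Fix $x_{<s}$, and fix the bits of $y_{>t}$ other than the last $\kappa$. For each $y_B$ there remain $E$ entries, indexed by $c=c_B(y)$. Interpolate them by a polynomial $p_{y_B}(Z)$ whose value at $\zeta^{2c+1}$ is the entry with index $c$. These points are exactly the roots of $Z^E+1$. Hence the outputs we need are the values, at the same points, of
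\[
q_{x_B}(Z)=\sum_{y_B}\ \prod_{\tau\in B}Z^{e_\tau y_\tau}\;p_{y_B}(Z)\bmod (Z^E+1).
\]
Carry out the sums over $y_s,\dots,y_t$ in turn. As $Z^E=-1$, each sum is a layer of butterflies $(p,p')\mapsto p\pm Z^ep'$. Multiplication by $Z^e$ only permutes coefficients and changes signs, so each layer costs $k$ additions over the whole array, and nothing else. Evaluating the $q_{x_B}$ completes the round.
\end{IEEEproof}

\subsection{Applying one matrix to many vectors}
When the gaps are large, the only admissible blocks are singletons. We then exploit the repeated submatrices of a tree matrix, by packing many copies of one matrix into a convolution on $\Z_2^\ell$.

\begin{defn}
An \emph{$m$-packing} in $\Z_2^\ell$ consists of a set of $K$ \emph{slots} $\sigma$, together with $2^{m+1}K$ distinct points $\alpha(\sigma,y)$, $\beta(\sigma,x)$ of $\Z_2^\ell$, where $x,y\in\{0,1\}^m$. We require that for every $2^m\times2^m$ matrix $A$ there be a function $h:\Z_2^\ell\to\C$ with
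\begin{equation}\label{eq:packing}
h\big(\beta(\sigma,x)+\alpha(\sigma',y)\big)=
\begin{cases}A_{xy}&\sigma=\sigma',\\0&\sigma\ne\sigma'.\end{cases}
\end{equation}
The \emph{density} of the packing is $\delta=2^mK/2^\ell$.
\end{defn}

Given $K$ vectors, place their entries at the points $\alpha$, put zeros elsewhere, and convolve with $h$. By \eqref{eq:packing}, their products with $A$ appear at the points $\beta$. The convolution takes two Walsh--Hadamard transforms and one diagonal matrix, that is, $2\ell2^\ell$ additions and $2^\ell$ multiplications. So we want constant density, with $\ell$ small.

\begin{lemma}\label{lem:sparse}
There is an $m$-packing with $\ell=3(m^2+m)$ and density at least $\delta_0/(4m+1)$, where $\delta_0=5e^{-8}/64$.
\end{lemma}
\begin{IEEEproof}
Let $L=m^2$, and regard points as words of $L+m$ letters from $\Z_2^3$. The two letters $(0,\ast,0)$ are \emph{input} letters, of weight $-1$. The two letters $(1,0,\ast)$ are \emph{output} letters, of weight $1$. The other four have weight $0$. The weight $\wt$ of a word is the sum over its letters.

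Let $\mathcal S$ be a family of $m$-element sets of positions, to be chosen below. Consider pairs $\sigma=(S,z)$, where $S\in\mathcal S$ and $z$ is a word on the $L$ positions outside $S$. Define $\alpha(\sigma,y)$ by completing $z$ with the letters $(0,y_l,0)$, $l=1,\dots,m$, on $S$. Define $\beta(\sigma,x)$ in the same way with the letters $(1,0,x_l)$. Let $h$ equal $A_{xy}$ on each word that has the letters $(1,y_l,x_l)$ on some $S\in\mathcal S$ and is zero elsewhere. On all other words let $h=0$. Then \eqref{eq:packing} holds when $\sigma=\sigma'$.

Let $P(z)$ and $Q(z)$ be the sets of positions of the input and output letters of $z$. Call $(S,z)$ \emph{isolated} if no member of $\mathcal S$ other than $S$ is contained in $S\cup P(z)$ or in $S\cup Q(z)$. As slots we take the isolated pairs for which $\wt(z)$ has one fixed value $w$.

By isolation, $\alpha(\sigma,y)$ determines $\sigma$ and $y$, and $\beta(\sigma,x)$ determines $\sigma$ and $x$. These words have weights $w-m$ and $w+m$ respectively, so all the points are distinct. Now suppose that $h(\beta(\sigma,x)+\alpha(\sigma',y))\ne0$. Then the two words differ exactly on some $S''\in\mathcal S$. Their weights differ by $2m$, so on $S''$ the first has only output letters and the second has only input letters. By isolation, $S''$ is the set belonging to both $\sigma$ and $\sigma'$. The words agree outside $S''$, so $\sigma=\sigma'$. This proves \eqref{eq:packing}.

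It remains to choose $\mathcal S$ and $w$. Call $z$ \emph{regular} if $|P(z)|$ and $|Q(z)|$ are both within $m$ of $L/4$. For a uniform $z$, each has mean $L/4$ and variance $3m^2/16$. By Chebyshev's inequality, at least $5/8$ of all $z$ are regular.

Put $q=\lfloor L/4\rfloor+2m$, and include each $m$-element set in $\mathcal S$ independently with probability $p=1/(4\binom qm)$. If $z$ is regular, then $S\cup P(z)$ and $S\cup Q(z)$ have at most $q$ elements each. So, given $S\in\mathcal S$, the pair $(S,z)$ is isolated with probability at least $1-2p\binom qm=1/2$. Also,
\[
\binom{L+m}{m}\Big/\binom qm\ge\Big(\frac Lq\Big)^m\ge\frac{4^m}{(1+8/m)^m}\ge4^me^{-8}.
\]
Hence for some $\mathcal S$ the number of isolated pairs with $z$ regular is at least
\[
\binom{L+m}{m}\cdot\frac p2\cdot\frac58\,8^L\ge\delta_0\,4^m8^L=\delta_0\,2^{\ell-m}.
\]
A regular $z$ has $|\wt(z)|\le2m$. We take $w$ to be the most frequent of these $4m+1$ values.
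\end{IEEEproof}

\begin{lemma}\label{lem:dense}
There is an $m$-packing of density at least $1/8$ with $\ell\le Cm^3$, where $C$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Start with the packing of Lemma \ref{lem:sparse}, of density $\delta$ in a group $G$. Call a point of $G$ \emph{unused} if it is none of the $\alpha$ or $\beta$. A fraction $1-2\delta$ of the points are unused. We work in $G^D$, where $D=\lceil1/(4\delta)\rceil=O(m)$.

A new slot consists of a coordinate $l\le D$, an old slot $\sigma$, and an unused point for each of the other coordinates. Its points are obtained by putting $\alpha(\sigma,y)$ or $\beta(\sigma,x)$ in coordinate $l$. All these points are distinct. If an element of $G^D$ has exactly one nonzero coordinate, let the new function be $h$ of that coordinate. Otherwise let it be $0$.

Add a new point $\beta$ to a new point $\alpha$. If their slots have different coordinates $l\ne l'$, the sum is nonzero in both, and the function vanishes. If $l=l'$, the sum is nonzero in coordinate $l$. The function then vanishes unless all the unused points agree, and in that case it is given by the old relation \eqref{eq:packing}. So we have a packing, and its density is
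\[
D\delta(1-2\delta)^{D-1}\ge\tfrac14\big(1-2\delta(D-1)\big)\ge\tfrac18 .
\]
\end{IEEEproof}

\begin{lemma}\label{lem:tree}
A tree matrix of height $R\ge1$ can be applied with $O(2^RR^{2/3})$ multiplications and $O(2^RR^{5/3})$ additions.
\end{lemma}
\begin{IEEEproof}
Consider a tree matrix $U$ of height $\rho\ge C+1$, and let $m=\Theta(\rho^{1/3})$ be the largest integer with $Cm^3+m\le\rho$. Split $x=(x',x'')$ and $y=(y',y'')$ after $m$ bits. By \eqref{eq:tree},
\[
U_{xy}=A_{x'y'}\,U^{(x')}_{x''y''},
\]
where each $U^{(x')}$ is a tree matrix of height $\rho-m$. So we first apply the single matrix $A$ to $2^{\rho-m}$ vectors, one for each $y''$, and then apply the $U^{(x')}$ recursively.

For the first step use Lemma \ref{lem:dense}. Since $K\le2^\ell\le2^{\rho-m}$, at most $2\cdot2^{\rho-m}/K$ convolutions are needed. Together they cost at most $16\cdot2^\rho$ multiplications and $32\rho\,2^\rho$ additions. Each level of the recursion therefore costs $O(2^R)$ multiplications and $O(2^RR)$ additions in all.

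Halving the height $\rho$ takes $O(\rho^{2/3})$ levels, so there are $O(R^{2/3})$ levels. The matrices of bounded height that remain are applied directly, in $O(2^R)$ operations.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:total}}
\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Partition $\{1,\dots,r-R\}$ from left to right, each time taking the longest admissible block. (Singletons are always admissible.) Complete the partition with $R$ singletons, and sample according to \eqref{eq:samples}. By Lemma \ref{lem:orthogonal} and \eqref{eq:recover}, it suffices to apply $\F(\JJ,\II)$.

Each of the greedy blocks $\{s,\dots,t\}$, except possibly the last, would violate \eqref{eq:admissible} if it were extended. Thus
\begin{equation}\label{eq:greedy}
a_{t+1}-a_s\ge r-t .
\end{equation}
Also $a_{t+1}-a_s\ge t-s$. Adding the two inequalities gives
\[
\sum_{\tau=s}^t\frac{g_\tau}{r-\tau}\ge\frac{a_{t+1}-a_s}{r-s}\ge\frac12 .
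\]
So there are at most $1+2\sum_{\tau=1}^{r-R}g_\tau/(r-\tau)$ greedy blocks. By Lemma \ref{lem:round}, each costs at most $11k$ nontrivial multiplications.

The last $R$ blocks have $\lambda=1$. For each fixed $x_{\le r-R}$, their factors \eqref{eq:factor} together form a tree matrix of height $R$. By Lemma \ref{lem:tree}, these $2^{r-R}$ matrices cost $O(kR^{2/3})$ multiplications. This proves \eqref{eq:main}.

To count all operations, note that the spans satisfy $\kappa\le r$ and $\sum_B(\kappa+1)\le a_r-a_1+1$. By Lemmas \ref{lem:evaluate} and \ref{lem:round}, the greedy blocks take $O(k(a_r-a_1+1)\log r)$ operations. The tree matrices take $O(kR^{5/3})$.

For (a), take $R=1$, so that the sum in \eqref{eq:main} is $O(\Delta\log r)$. For (c), take $R=r$, so that there are no greedy blocks. For (b), take $R=\min\{r,\lceil M^{3/5}\rceil\}$. The sum is then either empty or at most $M/R\le M^{2/5}$, while $R^{2/3}=O(M^{2/5})$ and $R^{5/3}=O(M)$.
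\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:total}]
Now partition all of $\{1,\dots,r\}$ greedily. The left sides of \eqref{eq:greedy} add up to less than $M$, so at most $\sqrt M$ blocks have $r-t\ge\sqrt M$. At most $\sqrt M+1$ blocks have $r-t<\sqrt M$. The number of blocks is therefore $\nu=O(\sqrt M)$.

Apply Lemma \ref{lem:round} to every block. The butterflies cost $kr$ additions in total. The matrix $V$ of Lemma \ref{lem:evaluate} is a DFT matrix of order $E$ times a diagonal matrix. By the fast DFT quoted before Theorem \ref{thm:total}, both $V$ and $V^{-1}$ can be applied in $O(E(1+\sqrt\kappa))$ operations. By the Cauchy--Schwarz inequality, the remaining work is at most a constant times
\[
k\sum_B(1+\sqrt\kappa)\le k\big(\nu+\sqrt{\nu M}\big)=O(kM^{3/4}).
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}
By Lemma \ref{lem:structure}, the random choice amounts to choosing all the free digits in \eqref{eq:digits} independently and uniformly.

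Let $\mathcal E$ be the set of pairs $(x,y)$ such that every $1$ in $x$ lies strictly to the left of every $1$ in $y$. There are $k$ such pairs with $y=0$, and $k/2$ for each position of the first $1$ in $y$. Hence $|\mathcal E|=d$. Put $T=d^d$. We first show that the entries indexed by $\mathcal E$ satisfy no short multiplicative relation.

\begin{lemma}\label{lem:relations}
With probability at least $1-2^{-g/16}$, there is no nonzero $\gamma\in\Z^{\mathcal E}$ with all $|\gamma_{xy}|<T$ such that
\begin{equation}\label{eq:relation}
\sum_{(x,y)\in\mathcal E}\gamma_{xy}\,j(x)\,n(y)\equiv0\pmod{N/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $\gamma$. Among the pairs with $\gamma_{xy}\ne0$, take one with the largest total number of ones. Choose $0\le s\le r$ with $x_{>s}=0$ and $y_{\le s}=0$. Any other pair $(x',y')$ with $x'_{\le s}=x_{\le s}$ and $y'_{>s}=y_{>s}$ has more ones, and so does not occur in \eqref{eq:relation}.

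Condition on all the strings in \eqref{eq:digits} except $u=u_s(x_{\le s})$ and $v=v_{s+1}(y_{>s})$. The sum in \eqref{eq:relation} then has the form
\[
2^{M-1-g_s}\gamma_{xy}\,uv+c_1u+c_2v+c_3
\]
with fixed integers $c_1,c_2,c_3$. Let $p$ be the conditional probability that \eqref{eq:relation} holds, and let $u',v'$ be independent copies of $u,v$. By two applications of the Cauchy--Schwarz inequality, the congruence holds at all four pairs in $\{u,u'\}\times\{v,v'\}$ with probability at least $p^4$. In that event, the alternating sum of the four congruences gives
\[
2^{g_s}\mid\gamma_{xy}(u-u')(v-v').
\]
So $u-u'$ or $v-v'$ is divisible by $2^l$, where $l=\lceil(g_s-\log T)/2\rceil$. Both strings have at least $g_s\ge l$ digits, of which at most the lowest is fixed. Each divisibility thus has probability at most $2^{1-l}$, and $p^4\le4(T2^{-g})^{1/2}$.

There are fewer than $(2T)^d$ vectors $\gamma$. Since $d\ge3$, the probability that some $\gamma$ satisfies \eqref{eq:relation} is at most
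\[
(2T)^d(16T)^{1/8}2^{-g/8}\le2^{2d^2\log d-g/8}\le2^{-g/16}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Assume the conclusion of Lemma \ref{lem:relations}, and consider the $T^d$ products
\begin{equation}\label{eq:products}
\prod_{(x,y)\in\mathcal E}\big(\omega^{j(x)n(y)}\big)^{\eta_{xy}},\qquad0\le\eta_{xy}<T .
\end{equation}
They are powers of $\omega$ whose exponents are distinct modulo $N/2$. The minimal polynomial of $\omega$ is $Z^{N/2}+1$, so they are linearly independent over $\Q$.

Suppose an algorithm computes \eqref{eq:recover} with $\mu$ nontrivial multiplications, by constants $w_1,\dots,w_\mu$. An entry of the computed matrix is a sum over paths from an input to an output, and a path meets each multiplication at most once. Each entry of $\F(\JJ,\II)$ is therefore a rational polynomial in $w_1,\dots,w_\mu$ of degree at most $1$ in each. The products \eqref{eq:products} then have degree less than $dT$ in each $w_l$, so they span a space of dimension at most $(dT)^\mu$ over $\Q$. Thus $T^d\le(dT)^\mu$. If $\mu\le d-1$ this gives $T\le d^{d-1}$, which is false. So $\mu\ge d$.

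Finally, an algorithm with $S$ additions can be rewritten to use at most $S+k$ multiplications. To do this, store each intermediate value only up to a known constant factor. Each addition then needs at most one multiplication, to match the factors of its two arguments, and each output needs one more. Hence $S\ge d-k=\frac12k\log k$.
\end{IEEEproof}

\end{document}
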